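# Efficiency Bound of Local Z-Estimators on Sparse Regular Graphs and the Reconstruction Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether local Z-estimators, such as pseudo-likelihood and composite likelihood, can recover the full Fisher information of a large model as their neighborhoods grow. We study strictly positive pairwise models on regular graphs whose local limit is a stable Markov chain on the tree, and estimators that apply one rule of fixed radius at every edge. The answer is governed by the reconstruction problem for that chain. If reconstruction is impossible and the Kesten–Stigum inequality is strict, then $R$ sweeps of belief propagation started at the data give an estimator whose information approaches the limiting Fisher information exponentially fast in $R$. If reconstruction is possible and the model is saturated or is the symmetric Potts model, then a fixed positive amount of information is lost at every radius. For the Potts antiferromagnet on random regular graphs below condensation, the efficiency threshold is therefore exactly the reconstruction threshold. For suitable degrees and numbers of colors, the best efficiency is discontinuous and can be arbitrarily small, although the limiting free energy is analytic.

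**Keywords:** Z-estimator; efficiency; composite likelihood; belief propagation; reconstruction on trees

## 1. Introduction

The likelihood of a Markov random field contains a normalization constant that is usually too expensive to compute. Pseudo-likelihood [1] and conditional composite likelihood [2] remove it by conditioning on all but a few variables. Kanamori [3] placed these methods in the class of *local Z-estimators* and described their efficiency bound by an orthogonal projection. He also proved, for a stochastic variant, that larger neighborhoods improve the bound, and he asked for a tractable way to obtain the projection. Behind this lies a more basic question: in a large model, do growing neighborhoods recover all of the Fisher information?

The question requires that each term of the identification function depend on few variables. Indeed, in a positive model on a product space, every centered function is a sum of functions that are centered given all but one variable, because only constants are orthogonal to all such functions. Without a restriction on dependence, the bound of [3] for single-site neighborhoods is thus the Cramér–Rao bound, attained by the intractable score. We therefore restrict the radius of each term.

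On a lattice, the boundary of a large block is negligible compared with its volume. On a sparse random graph, a fixed fraction of each ball lies on its boundary, and the answer is unclear. We show that it is determined by the *reconstruction problem*, which asks whether the spins far from the root of a tree retain information about the root [4].

Our setting is a positive pairwise model on regular graphs that converges locally to a stable Markov chain on the tree (Assumption A below). The sample size, the graph size and the radius tend to infinity in this order. Let $I$ be the Fisher information per edge, in the sense of a weak limit in the parameter. Let $G$ be the best information per edge of local Z-estimators that use the same rule at every edge. We prove the following.

- If reconstruction is impossible and the Kesten–Stigum inequality is strict, then $G=I$. Accuracy $\varepsilon$ requires $O(\log(1/\varepsilon))$ sweeps of belief propagation. Uniqueness of the Gibbs measure is not assumed (Theorem 2).
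- If reconstruction is possible and the model contains one explicit edge statistic, then $G\neq I$. Saturated models and the symmetric Potts model contain this statistic (Theorem 3).
- For the Potts antiferromagnet on random regular graphs, Assumption A holds up to the condensation point. For suitable degrees and numbers of colors, $G/I$ has a jump and can be arbitrarily small (Theorem 4).

Section 2 introduces the models and the reconstruction problem, and Section 3 defines the estimators. In Section 4, we construct a tangent space for the large-graph limit and express $G$ as a projection. Section 5 contains the main theorems and the comparison with earlier work. Section 6 concludes the paper.

## 2. Preliminaries

Throughout, $S$ is a finite set of spins, $b\ge2$ is an integer, and $\Delta=b+1$. For a positive probability $\pi$ on $S$, we write $\langle\cdot,\cdot\rangle_\pi$ and $|\cdot|$ for the inner product and norm of $L^2(\pi)$, and $L_0^2(\pi)$ for its centered functions. Constants $C$ may depend on the model and its parameter, but not on the graph size or the radius.

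### 2.1. Pairwise Models and Their Local Limits

Let $\mathcal G_n$ be a simple $\Delta$-regular graph with $n$ vertices and $N=n\Delta/2$ edges. The statistical model is

$$p_{n,\theta}(x)=\frac1{Z_n(\theta)}\prod_{ww'\in\mathcal G_n}\psi_\theta(x_w,x_{w'}),\qquad \psi_\theta=\psi_0\exp(\theta^Tt).$$

Here $\psi_0>0$ and $t:S^2\to\mathbb R^d$ are symmetric, and $1,t_1,\dots,t_d$ are linearly independent. Vertex potentials can be absorbed into $\psi_\theta$. The model is *saturated* if $1,t_1,\dots,t_d$ span all symmetric functions on $S^2$. Its Fisher information is $I_n=\nabla^2\log Z_n$.

Let $\mathbb T$ be the infinite $\Delta$-regular tree, with a fixed edge $e=uv$. Let $B_r$ be the set of vertices within distance $r$ of $\{u,v\}$, and let $\partial B_r=B_r\setminus B_{r-1}$. A *rule of radius $r$* is a function $f(x_{B_r})$ that is invariant under the automorphisms of $B_r$. We write $\Sigma_nf$ for the sum of its copies over those edges of $\mathcal G_n$ whose $r$-neighborhood is a tree. In particular, $\Sigma_nt$ is the sufficient statistic.

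A positive symmetric law $\nu$ on $S^2$, with marginal $\pi$, defines the reversible kernel $M(a,c)=\nu(a,c)/\pi(a)$ and a Markov chain $\mu$ indexed by $\mathbb T$. If

$$\psi_\theta(a,c)\propto\nu(a,c)\,\{\pi(a)\pi(c)\}^{-b/\Delta},\tag{1}$$

then the conditional laws of $\mu$ on finite sets are those prescribed by $\psi_\theta$. Let $\lambda_+$ be the largest eigenvalue of $M$ on $L^2_0(\pi)$, and let $\lambda<1$ be its operator norm on that space.

**Assumption A.** On an open set $U\subset\mathbb R^d$, there is a continuous family $\nu_\theta$ of solutions of (1) with the following properties.

- (A1) *Stability:* $b\lambda_+<1$.
- (A2) *Local convergence:* $N^{-1}\mathbb E_{n,\theta}[\Sigma_nf]\to\mathbb E_{\mu_\theta}[f]$ for every rule $f$.

Constant rules in (A2) show that the graphs are locally tree-like. Condition (A1) does not restrict negative eigenvalues. From now on, $\theta\in U$, and expectations without a subscript refer to $\mu=\mu_\theta$.

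### 2.2. Reconstruction

Deleting an edge $uv$ splits $\mathbb T$ into two *branches*. Let $\eta^r_{uv}$ be the conditional density of $x_u$, with respect to $\pi$, given the spins at distance at least $r$ from $u$ in its branch. By the Markov property, only the spins at distance exactly $r$ matter. The *message* $\xi^r_{uv}=\eta^r_{uv}-1$ lies in the compact convex set $\mathcal P=\{\xi\in L^2_0(\pi):\xi\ge-1\}$.

The messages form a bounded reverse martingale, with limit $\xi^\infty_{uv}$. Put $\chi_r=\mathbb E|\xi^r_{uv}|^2$. The chain is *reconstructible* if $\chi_\infty>0$. The Kesten–Stigum theorem says that this holds whenever $b\lambda^2>1$ [4,5].

If $w_1,\dots,w_b$ are the neighbors of $u$ other than $v$, Bayes' formula gives

$$\eta^{r+1}_{uv}=\frac1z\prod_{i=1}^bM\eta^r_{w_iu},\qquad z=\Big\langle1,\prod_{i=1}^bM\eta^r_{w_iu}\Big\rangle_\pi.\tag{2}$$

We write this belief propagation recursion as $\xi^{r+1}_{uv}=\mathrm{BP}(\xi_1,\dots,\xi_b)$. Since $M\eta$ is bounded away from zero, BP is smooth on $\mathcal P^b$. Moreover, $\mathrm{BP}(\xi,0,\dots,0)=M\xi$, and hence

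$$\|\mathrm{BP}(\,\cdot\,,\xi_2,\dots,\xi_b)-M\|_{C^2(\mathcal P)}\le C\sum_{i\ge2}|\xi_i|.\tag{3}$$

Estimates of the next type are standard; see [6].

**Lemma 1.** *We have $\sqrt{\chi_{r+1}}\le\sqrt b\,\lambda\sqrt{\chi_r}+C\chi_r$.*

**Proof.** Expanding (2) gives $\xi^{r+1}_{uv}=\sum_iM\xi_i+O(\sum_{i<j}|\xi_i||\xi_j|)$. Given $x_u=a$, the $\xi_i$ are independent, and each has density $1+M\xi_i(a)$ with respect to its unconditional law. Their conditional means and second moments are therefore $O(\chi_r)$. So the linear term has second moment at most $b\lambda^2\chi_r+C\chi_r^2$, and the remainder has second moment at most $C\chi_r^2$. □

## 3. Local Z-Estimators on Regular Graphs

For $r\ge1$, define

$$T^L_r=\{f:\ f\text{ is a rule of radius }r,\ \mathbb E[f\mid x_{\partial B_r}]=0\}.$$

These spaces increase with $r$. By (1), the defining condition involves only $\psi_\theta$, so $\mathbb E_{n,\theta}[\Sigma_nf]=0$ holds exactly on every graph.

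A *local Z-estimator of radius $r$* solves $\sum_{i=1}^m\Sigma_nf_\theta(x^{(i)})=0$ for i.i.d. samples $x^{(1)},\dots,x^{(m)}$, where $f_\theta\in(T^L_r)^d$ is smooth in $\theta$. This is the construction of [3] in which a random edge is chosen and the interior of its ball is allowed to vary. The asymptotic variance as $m\to\infty$ is the usual sandwich matrix

$$\mathrm{AV}_n(f)=J_n^{-1}\,\mathbb V_{n,\theta}[\Sigma_nf]\,J_n^{-T},\qquad J_n=\mathrm{Cov}_{n,\theta}(\Sigma_nf,\Sigma_nt).\tag{4}$$

Any $f\in T^L_r$ given at one parameter extends smoothly as $f-\mathbb E_\theta[f\mid x_{\partial B_r}]$. We may therefore optimize at a fixed parameter.

**Example 1** (Pseudo-likelihood and composite likelihood). The rule $\Delta^{-1}\sum_{w\in\{u,v\}}\nabla\log p_\theta(x_w\mid x_{-w})$ gives the pseudo-likelihood, apart from edges near short cycles. Conditional composite likelihoods are obtained in the same way, provided that their blocks have bounded diameter and their weights depend only on the shape of the block. The weights may be negative and may depend on $\theta$.

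**Example 2** (Belief propagation residuals). For a symmetric function $g$ on $S^2$, the *residual of depth $r$* is the rule

$$g(x_u,x_v)-\Psi_g(\xi^r_{uv},\xi^r_{vu}),\qquad 
\Psi_g(\xi,\xi')=\frac{\sum_{a,c}\nu(a,c)g(a,c)\eta(a)\eta'(c)}{\sum_{a,c}\nu(a,c)\eta(a)\eta'(c)},\tag{5}$$

where $\eta=1+\xi$ and $\eta'=1+\xi'$. The subtracted term equals $\mathbb E[g\mid x_{\partial B_r}]$, so the residual belongs to $T^L_r$. Let $\mathcal R_R\subset T^L_R$ be the span of the residuals of depths $1,\dots,R$.

To evaluate them, run belief propagation for $\psi_\theta$ on $\mathcal G_n$, starting from point masses at the observed spins. After $r$ sweeps, the belief at each edge with a tree neighborhood is the conditional law used in (5). Once those edges are listed, all residual sums cost $O(Rn)$ operations per sample. Knowledge of $\nu$ is not needed for this computation.

## 4. Tangent Spaces and Asymptotic Variances

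### 4.1. An Orthogonal Decomposition on the Tree

A function of the spins is *local* if it depends on finitely many of them. The letter $A$ denotes a finite subtree with $|A|\ge1$ edges. Let $L_A$ be the space of functions $f(x_A)$ such that $\mathbb E[f\mid x_{A\setminus\{l\}}]=0$ for every leaf $l$ of $A$. The following is an analogue of the Hoeffding decomposition.

**Lemma 2.** *If a connected vertex set $T$ does not contain $A$, then $\mathbb E[f\mid x_T]=0$ for $f\in L_A$. In particular, the spaces $L_A$ are orthogonal to each other and to functions of one spin. Every local function has a unique finite expansion*

$$f=\mathbb E[f]+\sum_wf_w(x_w)+\sum_Af_A,\qquad f_w\in L^2_0(\pi),\quad f_A\in L_A.\tag{6}$$

**Proof.** For a leaf $l$ of $A$, consider the branch containing $l$ obtained by deleting its edge in $A$. If $T$ met all these branches, it would contain $A$. So it misses one of them, and integrating out that branch proves the first claim.

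For a finite subtree $A$, the space $L_A$ is the orthogonal complement of $\sum_lL^2(x_{A\setminus\{l\}})$ in $L^2(x_A)$. Induction on the support gives (6). Uniqueness follows from orthogonality and the positivity of $\mu$. □

The automorphism group of $\mathbb T$ is unimodular. We normalize its Haar measure so that the stabilizer of the unoriented edge $e$ has mass $1$. The stabilizer of a vertex then has mass $\Delta/2$. Let $f^\gamma$ be the copy of $f$ moved by $\gamma$, and put

$$\sigma f=\sum_wf_w\in L^2_0(\pi),\qquad\widehat f_A=\int(f^\gamma)_A\,d\gamma .$$

The family $(\widehat f_A)$ is equivariant under automorphisms. For every equivariant family $F_A\in L_A$, we have the mass transport identity

$$\sum_A\mathbb E[f_AF_A]=\sum_{A\supset e}\frac{\mathbb E[\widehat f_AF_A]}{|A|}.\tag{7}$$

Indeed, the right side is $\int\sum_{A\supset\gamma^{-1}e}|A|^{-1}\mathbb E[f_AF_A]\,d\gamma$, and the set $\{\gamma:\gamma^{-1}e\subset A\}$ has mass $|A|$.

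By (A1), the operator $K=(1+M)(1-bM)^{-1}$ is positive definite on $L^2_0(\pi)$. Our tangent space is the space of local functions with the semi-inner product

$$\langle\!\langle f,g\rangle\!\rangle=\frac\Delta2\langle\sigma f,K\sigma g\rangle_\pi+\sum_{A\supset e}\frac{\mathbb E[\widehat f_A\widehat g_A]}{|A|}.\tag{8}$$

We denote its seminorm by $\|\cdot\|$. Constants and differences $f-f^\gamma$ have seminorm zero.

### 4.2. Asymptotic Variance of Local Z-Estimators

**Lemma 3.** *Suppose that Assumption A holds.*

*(a) If $f\in T^L_r$ and $g$ is any rule, then $N^{-1}\mathrm{Cov}_{n,\theta}(\Sigma_nf,\Sigma_ng)\to\langle\!\langle f,g\rangle\!\rangle$.*

*(b) The map $\theta\mapsto\nu_\theta$ is smooth, and $I(\theta):=\langle\!\langle t,t^T\rangle\!\rangle$ is the Jacobian of $\mathbb E_{\nu_\theta}[t]$. Moreover, $I_n/N\to I$ weakly, that is, after integration against any function in $C_c^\infty(U)$.*

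**Proof.** (a) Let $f$ be any local function that is centered given the exterior of a finite set. We claim that, for every local $g$,

$$\int\mathbb E[fg^\gamma]\,d\gamma=\langle\!\langle f,g\rangle\!\rangle.\tag{9}$$

For $g\in L_A$, this is (7). For a centered function $g$ of one spin, the left side is $\frac\Delta2\sum_w\langle c_w,g\rangle_\pi$, where

$$c_w=\mathbb E[f\mid x_w]=\sum_{w'}M^{\mathrm{dist}(w,w')}f_{w'}.$$

Conditional centering implies that only finitely many $c_w$ are nonzero. Direct substitution gives

$$(1+bM^2)c_w-M\sum_{w'\sim w}c_{w'}=(1-M^2)f_w .$$

Summing over $w$ and using $1+bM^2-\Delta M=(1-M)(1-bM)$, we get $\sum_wc_w=K\sigma f$. This proves (9).

On $\mathcal G_n$, a copy of $f\in T^L_r$ is uncorrelated with all copies of $g$ beyond a fixed distance. Up to $o(N)$, the covariance is therefore the expected sum of a single rule. By (A2), its limit per edge is the left side of (9).

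(b) Let $s$ be a first-order variation of $\log\nu$, and let $g$ be the resulting variation of $\log\psi$. In the notation of (6), the variation of $\log\pi$ is $(1+M)s_u$. Equation (1) gives

$$g_e=s_e,\qquad g_u=\Delta^{-1}(1-bM)s_u.$$

This map is invertible modulo constants, so smoothness follows from the inverse function theorem. For a symmetric edge function $g'$, the variation of $\mathbb E_\nu[g']$ is

$$\mathbb E[g's]=\mathbb E[g'_eg_e]+2\Delta\langle g'_u,Kg_u\rangle_\pi=\langle\!\langle g',g\rangle\!\rangle .$$

Finally, $N^{-1}\nabla\log Z_n\to\mathbb E_{\nu_\theta}[t]$ boundedly by (A2). Integration by parts gives the weak convergence. □

Let $\Pi_r$ be an orthogonal projection onto $T^L_r$ for (8), and define

$$G_r=\langle\!\langle\Pi_rt,(\Pi_rt)^T\rangle\!\rangle,\qquad G=\lim_{r\to\infty}G_r .$$

The matrices $G_r$ increase, and for $\zeta\in\mathbb R^d$,

$$\zeta^T(I-G)\zeta=\inf_r\ \inf_{f\in T^L_r}\|\zeta^Tt-f\|^2.\tag{10}$$

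**Theorem 1.** *Under Assumption A, let $f\in(T^L_r)^d$ have an invertible limiting sensitivity $J=\lim_nJ_n/N$. Then*

$$\lim_{n\to\infty}N\cdot\mathrm{AV}_n(f)\succeq G_r^{-1}\succeq G^{-1}\succeq I^{-1}.$$

*The first inequality is an equality for $f=\Pi_rt$.*

**Proof.** The sensitivity of the pseudo-likelihood in a direction $\zeta$ is proportional to $\mathbb E\,\mathbb V[\sum_{w\sim u}\zeta^Tt(x_u,x_w)\mid x_{-u}]$. Taking all neighbors of $u$ equal shows that it vanishes only if $\zeta^Tt$ is constant. Hence $G_r\succ0$.

By (4) and Lemma 3, the limit equals $J^{-1}\langle\!\langle f,f^T\rangle\!\rangle J^{-T}$, with $J=\langle\!\langle f,(\Pi_rt)^T\rangle\!\rangle$. The matrix Cauchy–Schwarz inequality completes the proof. □

**Remark 1.** Suppose that the local marginals converge to those of $\mu$ at all but $o(N)$ edges, which is stronger than (A2). Then uniformly bounded terms of radius $r$ that vary from edge to edge obey the same bound, provided that their limiting sensitivity is invertible. By (9), their sum has covariance $o(N)$ with $\Sigma_nt-\Sigma_n\Pi_rt$, and the same Cauchy–Schwarz argument applies.

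## 5. Efficiency Bounds and Reconstruction

### 5.1. Attainment of the Fisher Information

In this subsection, we assume $\chi_\infty=0$ and $b\lambda^2<1$, and fix $\sqrt b\,\lambda<\rho_0<\rho<1$. Lemma 1 gives $\chi_r\le C\rho_0^{2r}$.

Small messages need not be small in the seminorm (8), because each message is correlated with exponentially many others. The next lemma shows that a function of several messages is nevertheless almost additive in that seminorm.

**Lemma 4.** *Let $f=\Psi(x_u,\xi^r_{uv},\xi^r_{vu})$, where $\Psi(a,0,0)=0$ and $\Psi$ is $1$-Lipschitz in each message. Let $T_1,\dots,T_k$ be the components obtained from $\mathbb T$ by deleting either the vertex $u$ or the edge $e$. Then*

$$\Big\|f-\sum_{i=1}^k\mathbb E[f\mid x_{T_i}]\Big\|\le C\rho^r .$$

**Proof.** By Lemma 2, the function inside the seminorm equals $f'+g$. Here $g$ is the sum of those $f_A$ for which $A$ lies in no $T_i$. The function $f'$ is a sum of functions of single spins at $u$ and its neighbors. These two parts are orthogonal in $L^2(\mu)$, and $f'$ lies in a fixed finite-dimensional space. Hence $\|f'\|^2\le C\,\mathbb E[f^2]\le C\chi_r$.

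Every $A$ occurring in $g$ contains $u$. We have $\|g\|^2=\sum_{A\ni u}\mathbb E[g_A\widehat g_A]$ by (7), and $\sum_{A\ni u}\mathbb E[\widehat g_A^2]/|A|\le\Delta\|g\|^2$ by (8). The Cauchy–Schwarz inequality gives

$$\|g\|^2\le\Delta\sum_{A\ni u}|A|\,\mathbb E[f_A^2]=\Delta\sum_{w\ne u}\ \sum_{A\ni u,w}\mathbb E[f_A^2].\tag{11}$$

The term $w=v$ is at most $C\chi_r$. Terms with $w$ at distance more than $r$ from $\{u,v\}$ vanish.

Let $w$ be at distance $j\in\{1,\dots,r\}$. Define $f^{(w)}$ by replacing the message $\xi^{r-j}$ that $w$ sends toward $e$ by zero. This function depends only on a connected set that omits $w$. By Lemma 2 and Bessel's inequality, the inner sum in (11) is at most $\mathbb E(f-f^{(w)})^2$.

Condition on the spins along the path from $w$ to $e$. The messages entering that path are then independent. Applying (3) at each step gives

$$\mathbb E(f-f^{(w)})^2\le C\chi_{r-j}\prod_{i=r-j}^{r-1}\big(\lambda^2+C\sqrt{\chi_i}\big)\le C\rho_0^{2r}b^{-j}.$$

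The last inequality holds because $\lambda^2+C\sqrt{\chi_i}$ exceeds $\rho_0^2/b$ for only finitely many $i$. There are $2b^j$ such vertices $w$, so (11) is at most $C(r+1)\rho_0^{2r}\le C\rho^{2r}$. □

**Theorem 2.** *Under Assumption A, suppose that $\mu_\theta$ is not reconstructible and that $b\lambda^2<1$. For every $\rho\in(\sqrt b\,\lambda,1)$, there is a constant $C$ such that*

$$\inf_{f\in\mathcal R_R}\|t_j-f\|\le C\rho^R\qquad(j=1,\dots,d;\ R\ge1).$$

*Hence the projection of $t$ onto $\mathcal R_R$ defines, for large $R$, a local Z-estimator with*

$$\lim_{n\to\infty}N\cdot\mathrm{AV}_n=I^{-1}+O(\rho^{2R}).$$

*In particular, $G=I$.*

**Proof.** Let $\|f\|_R$ be the distance of $f$ from $\mathcal R_R$ in the seminorm (8). All constants below are independent of $R$.

*Step 1: Test functions.* For a function $\Phi$ on $S\times\mathcal P$ of class $C^2$ in the message, write $\Phi^{(r)}=\Phi(x_u,\xi^r_{uv})$. Let $\mathcal F$ consist of those $\Phi$ for which

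$$\Phi(a,0)=0\ \text{ for all }a,\qquad\sum_a\pi(a)\nabla\Phi(a,0)=0.$$

Equip $\mathcal F$ with the norm

$$[\Phi]=\Big(\sum_a\pi(a)|\nabla\Phi(a,0)|^2\Big)^{1/2}+\max_{a,\xi}\|\nabla^2\Phi(a,\xi)\|_{\rm op}.$$

With $\phi$ ranging over $L^2_0(\pi)$, define

$$s_r=\sup_{\Phi\in\mathcal F,\,[\Phi]\le1}\|\Phi^{(r)}\|_R,\qquad 
\ell_r=\sup_{|\phi|\le1}\|\langle\phi,\xi^r_{uv}\rangle_\pi\|_R .$$

For fixed $r$, both quantities are bounded independently of $R$. Any $\Phi$ splits into a function of the spin, a linear function of the message alone, and an element of $\mathcal F$. Therefore

$$\|\Phi^{(r)}\|_R\le C\|\Phi\|_{C^2}(1+\ell_r+s_r).\tag{12}$$

*Step 2: One step of the recursion.* Suppose that $\Phi(a,0)=0$ for all $a$. Apply Lemma 4 to $\Phi^{(r+1)}$, deleting the vertex $u$. The component containing $v$ contributes a function of $x_v$ of size $O(\rho^r\|\Phi\|_{C^2})$. Each of the other $b$ components contributes a copy of $(\mathcal A_r\Phi)^{(r)}$, where

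$$(\mathcal A_r\Phi)(c,\xi)=\sum_aM(c,a)\,\mathbb E\big[\Phi\big(a,\mathrm{BP}(\xi,\xi^r_{w_2u},\dots,\xi^r_{w_bu})\big)\,\big|\,x_u=a\big].$$

Thus

$$\|\Phi^{(r+1)}-b(\mathcal A_r\Phi)^{(r)}\|\le C\rho^r\|\Phi\|_{C^2}.\tag{13}$$

Now let $\Phi\in\mathcal F$ with $[\Phi]\le1$. The chain rule and (3) give

$$\begin{aligned}
\mathcal A_r\Phi(c,0)&=O(\rho^r),\\
\nabla\mathcal A_r\Phi(c,0)&=\sum_aM(c,a)\,M\nabla\Phi(a,0)+O(\rho^r),\\
\max\|\nabla^2\mathcal A_r\Phi\|_{\rm op}&\le\lambda^2\max\|\nabla^2\Phi\|_{\rm op}+O(\rho^r).
\end{aligned}$$

The main term in the second line has $\pi$-mean zero. Its norm is contracted by $\lambda^2$, with one factor $\lambda$ from the spin variable and one from the message variable.

Hence $\mathcal A_r\Phi$ is an element of $\mathcal F$ of norm at most $\lambda^2+C\rho^r$, plus a function of the spin and a linear function of the message, both of size $O(\rho^r)$. By (13),

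$$s_{r+1}\le(b\lambda^2+C\rho^r)s_r+C\rho^r(1+\ell_r).\tag{14}$$

If instead $\Phi=\langle\phi,\xi\rangle_\pi$, then (3) shows that $\mathcal A_r\Phi$ differs from $\langle M\phi,\xi\rangle_\pi$ by $O(\rho^r|\phi|)$ in $C^2$. Equations (12) and (13) give

$$\|\langle\phi,\xi^{r+1}_{uv}\rangle_\pi-b\langle M\phi,\xi^r_{uv}\rangle_\pi\|_R\le C\rho^r(1+\ell_r+s_r)|\phi|.\tag{15}$$

*Step 3: The residuals control the linear part.* The recursion (15) can be expanding, since $b\lambda$ may exceed one. We therefore bound $\ell_r$ by using the residuals.

Let $g$ be symmetric and centered, and put $\bar g=\mathbb E[g\mid x_u]$. Then $\Psi_g(\xi,0)=\langle\bar g,\xi\rangle_\pi$. Apply Lemma 4 to $\Psi_g$, deleting the edge $e$. Each of the two conditional expectations is a copy of $\Phi^{(r)}$, for a function $\Phi$ within $O(\rho^r\|g\|_\infty)$ of $\langle\bar g,\xi\rangle_\pi$ in $C^2$. The residual (5) belongs to $\mathcal R_R$, so for $1\le r\le R$,

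$$\|g-2\langle\bar g,\xi^r_{uv}\rangle_\pi\|_R\le C\rho^r(1+\ell_r+s_r)\|g\|_\infty.\tag{16}$$

Taking $g(a,c)=\phi(a)+\phi(c)$ gives

$$\|\phi(x_u)-\langle(1+M)\phi,\xi^r_{uv}\rangle_\pi\|_R\le C\rho^r(1+\ell_r+s_r)|\phi|.\tag{17}$$

The operator $1+M$ is invertible. So there is a fixed $r_0$ such that $\ell_r\le C(1+\rho^rs_r)$ for $r_0\le r\le R$. Substituting this into (14) and using $b\lambda^2<1$, we obtain

$$\ell_r+s_r\le C\qquad(r\le R).$$

*Step 4: Conclusion.* We may assume $R\ge2$. Apply (17) to $\phi$ at depth $R$, then (15) at depth $R-1$, and then (17) to $bM\phi$ at depth $R-1$. Together they give

$$\|((1-bM)\phi)(x_u)\|_R\le C\rho^R|\phi|.$$

By (A1), $1-bM$ is invertible, so $\|\phi(x_u)\|_R\le C\rho^R|\phi|$ for every $\phi$. Now (17) gives $\ell_R\le C\rho^R$, and (16) gives $\|g\|_R\le C\rho^R\|g\|_\infty$. This proves the first assertion.

For the projection of $t$ onto $\mathcal R_R$, the limiting sensitivity and the limiting variance of the identification function are equal. Both are $I-O(\rho^{2R})$, and the second assertion follows from (4). □

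The dimension of $\mathcal R_R$ is $O(R)$, independently of $n$. The projection is thus an ordinary problem of weighting finitely many moment conditions, as in the generalized method of moments [7].

### 5.2. Information Loss

We next construct a tangent direction that is orthogonal to all local Z-estimators. It represents the logarithm of the total weight of the configurations that agree with $x$ at infinity. No local change of $x$ alters this quantity, but under reconstruction it is correlated with the edge statistics.

Write $\eta=\eta^\infty_{uv}$ and $\eta'=\eta^\infty_{vu}$, and put

$$W=\langle\eta,M\eta'\rangle_\pi,\qquad g_*(a,c)=1-\frac{\pi(a)\pi(c)}{\nu(a,c)}.$$

Let $\mathbb E_\otimes$ denote expectation when the two branches at $e$ keep their marginal laws but are independent. By Bayes' formula, $W$ is the density of the law of $(\eta,\eta')$ with respect to this product law. It is bounded away from zero and infinity.

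**Lemma 5.** *Under (A1), there is a linear functional $\Lambda$ on local functions with the following properties.*

*(a) It is invariant under automorphisms, and it vanishes on constants and on every $T^L_r$.*

*(b) If $A\supset e$ and $f\in L_A$, then $\Lambda(f)=\mathbb E[f\log W]$.*

*(c) We have $\Lambda(f)^2\le\kappa\|f\|^2$, where*

$$\kappa=\mathbb V[\log W]+\frac2\Delta\langle F_0,K^{-1}F_0\rangle_\pi<\infty$$

*and $F_0\in L^2_0(\pi)$ represents $\Lambda$ on functions of one spin.*

**Proof.** Call a finite subtree $D$ *full* if each of its vertices has degree $1$ or $\Delta$ in $D$. For a leaf $l$, let $\eta_l$ be the limiting density sent from $l$ toward the rest of $D$. Let $z_l$ be its normalizer in (2), and put $c(a)=\mathbb E[\log z_l\mid x_l=a]$. Define

$$h=(1-bM)^{-1}(c-\langle c,1\rangle_\pi),$$

$$W_D=\sum_{y\in S^D}\mu_D(y)\prod_l\eta_l(y_l),\qquad \mathcal L_D=\log W_D+\sum_lh(x_l),$$

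where $l$ ranges over the leaves and $\mu_D$ is the marginal of $\mu$ on $D$.

Let $D'$ be obtained by attaching the $b$ outer neighbors $w_i$ of a leaf $l$. Equation (2) gives $W_{D'}=z_lW_D$, and so

$$\mathcal L_{D'}-\mathcal L_D=\log z_l+\sum_ih(x_{w_i})-h(x_l).\tag{18}$$

The conditional mean of (18) given $x_D$ is $(c+bMh-h)(x_l)$, which is constant. Any two full subtrees can be extended in this way to a common one. Therefore

$$\Lambda(f)=\mathrm{Cov}(f,\mathcal L_D)$$

is independent of the full subtree $D$ containing the support of $f$. It is invariant under automorphisms. By the Markov property, $\mathbb E[\mathcal L_D\mid x_D]$ depends only on the leaves of $D$. Taking $D=B_r$ proves (a).

If $D\supset e$, repeated use of (18) shows that $\mathcal L_D-\log W$ is a sum of two functions, each depending on one branch at $e$. Lemma 2 now proves (b).

Let $F_A\in L_A$ represent $\Lambda$ on $L_A$. This family is equivariant. By (b), for $A\supset e$ it consists of the orthogonal projections of $\log W$. Bessel's inequality gives

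$$\sum_{A\supset e}\mathbb E[F_A^2]\le\mathbb V[\log W].$$

By (6) and (7),

$$\Lambda(f)=\langle\sigma f,F_0\rangle_\pi+\sum_{A\supset e}\frac{\mathbb E[\widehat f_AF_A]}{|A|}.$$

The Cauchy–Schwarz inequality and (8) prove (c). □

**Theorem 3.** *Under Assumption A,*

$$\kappa\,(I-G)\succeq\Lambda(t)\Lambda(t)^T.\tag{19}$$

*If $\mu_\theta$ is reconstructible and $g_*\in\mathrm{span}(1,t_1,\dots,t_d)$, then $\Lambda(t)\ne0$, and hence $G\ne I$.*

**Proof.** For $f\in T^L_r$, Lemma 5 gives

$$\Lambda(\zeta^Tt)^2=\Lambda(\zeta^Tt-f)^2\le\kappa\|\zeta^Tt-f\|^2.$$

Together with (10), this proves (19).

It remains to show that reconstruction implies $\Lambda(g_*)>0$. Both conditional means of $g_*$ vanish, so $g_*\in L_e$. By Lemma 5(b),

$$\Lambda(g_*)=\mathbb E[\log W]-\mathbb E_\otimes[\log W]=\mathbb E_\otimes[(W-1)\log W].\tag{20}$$

This is positive unless $W=1$ almost surely.

Let $Q$ be the covariance operator of $\eta$. The posterior density of $x_u$ based on the limiting information from only one child branch has covariance $MQM$. It is a conditional expectation of $\eta$, so $Q\succeq MQM$. Therefore

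$$\mathbb E_\otimes(W-1)^2=\mathrm{tr}(QMQM)\ge\mathrm{tr}\big((MQM)^2\big).\tag{21}$$

If this vanishes, then $M\eta=1$ almost surely. Equation (2) then gives $\eta=1$, so the chain is not reconstructible. □

The two theorems give a criterion in terms of the exact Fisher information of the finite models.

**Corollary 1.** *Under Assumption A, suppose that $b\lambda^2\ne1$ and $g_*\in\mathrm{span}(1,t_1,\dots,t_d)$ for almost every $\theta\in U$. Both conditions hold for saturated models. Then $I_n/N\to G$ in $L^1_{\rm loc}(U)$ if and only if $\mu_\theta$ is not reconstructible for almost every $\theta\in U$.*

**Proof.** If $I_n/N\to G$ in $L^1_{\rm loc}$, then $G=I$ almost everywhere by Lemma 3(b), and Theorem 3 applies.

Conversely, suppose that reconstruction fails almost everywhere. The Kesten–Stigum theorem and Theorem 2 give $G=I$ almost everywhere. Since $\mathrm{AV}_n\succeq I_n^{-1}$, Theorem 1 gives $\liminf_n\zeta^TI_n\zeta/N\ge\zeta^TI\zeta$ almost everywhere. The negative part of $\zeta^T(I_n/N-I)\zeta$ thus tends to zero in $L^1_{\rm loc}$, by dominated convergence. Weak convergence forces the positive part to do the same. Polarization gives the matrix statement.

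In a saturated model, $\theta\mapsto\nu_\theta$ is a local diffeomorphism. The set where $b\lambda^2=1$ lies in the zero set of $\det(1-bM^2)$, a nonzero rational function of $\nu$. It is therefore null. □

### 5.3. The Potts Antiferromagnet on Random Regular Graphs

Let $S=\{1,\dots,q\}$, $\psi_0=1$, $t(a,c)=-\mathbf 1[a=c]$ and $\theta=\beta>0$. The law $\nu_\beta\propto\psi_\beta$ solves (1), with $\pi$ uniform. On $L^2_0(\pi)$,

$$M=-\lambda\,\mathrm{Id},\qquad\lambda=\frac{1-e^{-\beta}}{q-1+e^{-\beta}}.$$

Thus (A1) always holds, and $I=\mathbb V[t]$.

For $\beta'<\beta$, the kernel $M_{\beta'}$ is a mixture of $M_\beta$ and the uniform kernel. By induction on the depth, the boundary observation at $\beta'$ can be simulated from that at $\beta$: one replaces the data of randomly chosen child branches by independent copies. Hence there is a threshold $\beta_{\rm rec}$, with reconstruction above it and none below it. It is positive, because coupling two root colors leaves on average $(b\lambda)^r$ disagreements at depth $r$.

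Let $\mathcal G_n$ be a uniformly random simple $\Delta$-regular graph, and put

$$\varphi(\beta)=\log q+\frac\Delta2\log\Big(1-\frac{1-e^{-\beta}}q\Big).$$

The *condensation point* $\beta_{\rm cond}$ is the supremum of those $\beta_0$ for which $n^{-1}\mathbb E_{\mathcal G_n}\log Z_n(\beta)\to\varphi(\beta)$ for all $\beta\in(0,\beta_0)$.

**Theorem 4.** *Almost surely, Assumption A holds on $(0,\beta_{\rm cond})$. On this interval, the following statements hold.*

*(a) If $\beta<\beta_{\rm rec}$, then $G=I$, with the rate of Theorem 2.*

*(b) If $\beta>\beta_{\rm rec}$, then*

$$\frac GI\le1-\mathrm{Corr}(t,\log W)^2<1.$$

*(c) Let $b=\lceil\frac32q\log q\rceil$, with $q$ sufficiently large. Then $\beta_{\rm cond}=\infty$, $0<\beta_{\rm rec}\le5$, and $\limsup_{\beta\downarrow\beta_{\rm rec}}G/I<1$. For each fixed $\beta\ge5$, we have $G/I=O(q^{-1/8})$ as $q\to\infty$.*

**Proof.** Condition (A2) and the equality $\beta_{\rm cond}=\infty$ in (c) are proved in the Appendix.

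(a) Reconstruction also fails at a slightly larger $\beta$, and $\lambda$ is strictly increasing. The Kesten–Stigum theorem gives $b\lambda^2<1$, so Theorem 2 applies.

(b) Color symmetry gives $F_0=0$ and $t-\mathbb E[t]\in L_e$. Hence $\kappa=\mathbb V[\log W]$ and $\Lambda(t)=\mathrm{Cov}(t,\log W)$. The function $g_*$ is affine in $t$, so Theorem 3 applies.

(c) Let $P_a$ be the law of the depth-$r$ spins of a branch whose root has color $a$. Put $\delta_r=\sum_y\sqrt{P_1(y)P_2(y)}$, so that $\delta_0=0$. Given parent colors $1$ and $2$, the data of one child branch have the laws

$$\frac{e^{-\beta}P_1+P_2+P_*}{q-1+e^{-\beta}},\qquad\frac{P_1+e^{-\beta}P_2+P_*}{q-1+e^{-\beta}},\qquad P_*=\sum_{a\ge3}P_a.$$

Expand their product and use subadditivity of the square root. By independence of the children,

$$\delta_{r+1}\le\Big(\frac{q-2+2e^{-\beta/2}+4q\delta_r}{q-1+e^{-\beta}}\Big)^b.$$

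If $\beta\ge5$, $q$ is large and $\delta_r\le q^{-9/8}$, the right side is at most $(1-\frac3{4q})^b\le q^{-9/8}$. Hence $\delta_r\le q^{-9/8}$ for every $r$.

For the posterior probability vector $P=\eta^r_{uv}/q$, we have

$$\frac{q-1-\chi_r}q=\sum_{a\ne c}\mathbb E[P(a)P(c)]\le\sum_{a\neq c}\mathbb E\sqrt{P(a)P(c)}=(q-1)\delta_r.$$

Thus $\alpha:=\chi_\infty/(q-1)\ge1-q^{-1/8}$ for $\beta\ge5$. In particular, $\beta_{\rm rec}\le5$. At every $\beta$, color symmetry gives $Q=\alpha\,\mathrm{Id}$ on $L^2_0(\pi)$.

To bound the efficiency, put $\omega=q^{-1}\langle\eta,\eta'\rangle_\pi$. Under the product law, $\omega$ is the conditional mean of $-t$ given the two messages. The density of $\mu$ with respect to that law is at most $2$. For $\beta\ge5$, it follows that

$$\mathbb E(t+\omega)^2\le2\Big(\frac1q-\mathbb E_\otimes[\omega^2]\Big)=\frac{2(q-1)}{q^2}(1-\alpha^2)\le4q^{-9/8}.$$

Up to a constant, $\log W=\log(1-(1-e^{-\beta})\omega)$. This function of $\omega$ is $e^\beta$-Lipschitz on $[0,1]$, and it equals $\beta t$ at $\omega=-t$. For fixed $\beta$, the variance of $t$ is of order $1/q$. Hence

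$$1-\mathrm{Corr}(t,\log W)^2\le\frac{\mathbb V[t-\beta^{-1}\log W]}{\mathbb V[t]}=O(q^{-1/8}).$$

Finally, fix $q$ and let $\beta\in(\beta_{\rm rec},\beta_{\rm rec}+1]$. Here $b\lambda^2\le b/(q-1)^2<1$, and the constant of Lemma 1 is uniform in $\beta$. Since $\chi_\infty>0$, that lemma gives $\sqrt{\chi_\infty}\ge(1-\sqrt b\,\lambda)/C$. By (20), (21) and $W\le2$,

$$\Lambda(g_*)\ge\tfrac12(q-1)\lambda^2\alpha^2,$$

which is bounded away from zero. The quantities $\kappa$ and $I$, and the slope of $g_*$ as a function of $t$, are bounded above. Inequality (19) proves the jump. □

**Example 3** (Ising antiferromagnet). For $q=2$, both the reconstruction threshold [8] and the condensation point [9] are given by $b\lambda^2=1$. Theorem 4 therefore gives $G=I$ throughout $b\lambda^2<1$. Uniqueness on the tree already fails when $b\lambda>1$.

### 5.4. Relation to Existing Works

#### 5.4.1. Efficiency of Localized Estimators

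The projection viewpoint of Theorem 1 is due to Kanamori [3]. Comparisons between particular estimators for a fixed model appear in [10,11], and exact efficiency for closed exponential families appears in [12]. Janžura [13] studied the relative efficiency of likelihood and a class of pseudo-likelihoods on lattices. For point processes, Coeurjolly et al. [14] proposed weights that approximately solve the optimality equation.

Koehler, Heckett and Risteski [15] bounded the efficiency loss of score matching and pseudo-likelihood through functional inequalities. Mukherjee et al. [16] obtained an explicit efficient estimator for subcritical Ising models on inhomogeneous random graphs. These works do not give a necessary and sufficient condition for the whole class of bounded-radius Z-estimators to approach efficiency one. Corollary 1 gives such a condition under Assumption A.

#### 5.4.2. Sources of the Techniques

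Mézard and Montanari [17] identified reconstruction with the dynamical glass transition of the cavity method. The functional $\Lambda$ is motivated by the free energy of a pure state in that theory, although its construction here uses no cavity hypothesis.

Inequality (19) follows the pattern of Mazur's bound by conserved quantities [18]. Spaces of local functions modulo translations are standard in hydrodynamic limits [19]. The interpretation of pseudo-likelihood through messages fixed at the data is due to Sutton and Minka [20]. The Appendix uses the planting argument of [21] and an inequality of Achlioptas and Naor [22].

## 6. Conclusions

For saturated models and the symmetric Potts model under Assumption A, and away from $b\lambda^2=1$, local Z-estimators approach the limiting Fisher information exactly when reconstruction is impossible. In that case, the projection sought in [3] is approximated by a small space of belief propagation residuals. Otherwise, one tangent direction is orthogonal to the estimators of every radius, and it causes a positive loss.

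The loss concerns local Z-estimators and is not a computational lower bound for arbitrary algorithms. In the reconstruction regime, we have proved only weak convergence of $I_n/N$ to $I$. The comparison with the exact finite-graph Fisher information there therefore holds after averaging over an arbitrarily small parameter region.

The boundary case $b\lambda^2=1$ and an explicit formula for $G$ under reconstruction remain open. So do extensions to irregular graphs, to radii that grow with $n$, and to parameters beyond condensation.

## Appendix. Local Convergence on Random Regular Graphs

We use the configuration model. Its probability of being simple is bounded below, so exponential probability bounds transfer to uniform simple graphs. Switching two edges changes $\log Z_n$ by at most $2\beta$. Azuma's inequality therefore gives exponential concentration of $n^{-1}\log Z_n$ around its mean.

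Let $H$ denote entropy. By Stirling's formula, the expected total weight of the colorings with a given feasible empirical edge law $\nu$ is $\exp\{n\mathcal B(\nu)+O(\log n)\}$, where

$$\mathcal B(\nu)=H(\pi)+\frac\Delta2\big\{\mathbb E_\nu\log\psi-\mathrm{KL}(\nu\,\|\,\pi\otimes\pi)\big\}\le H(\pi)+\frac\Delta2\log\mathbb E_{\pi\otimes\pi}\psi.\tag{22}$$

For the Potts antiferromagnet, $\mathbb E_{\pi\otimes\pi}\psi=1-(1-e^{-\beta})\sum_a\pi(a)^2$. Hence the unique maximizer of $\mathcal B$ is $\nu_\beta$, and the maximum is $\varphi(\beta)$.

*Proof of (A2).* Fix a rule $f$ and $\varepsilon>0$. Let $\mathcal E$ be the event that $|N^{-1}\Sigma_nf-\mathbb E_{\mu_\beta}f|>\varepsilon$. Consider the planted law, which weights pairs of a graph and a coloring by $\prod\psi_\beta$. Under this law, the empirical edge law concentrates exponentially at $\nu_\beta$, by (22).

Given the coloring and the edge counts, the matching is obtained from a fixed one by independent uniform permutations of the half-edges of each color. Exploring a bounded neighborhood shows that the conditional mean of $N^{-1}\Sigma_nf$ is, up to $o(1)$, the mean of $f$ under the tree chain with that edge law. A transposition changes $\Sigma_nf$ by $O(1)$, so Azuma's inequality applies again. For some $c>0$ and all large $n$, we obtain

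$$\mathbb E_{\mathcal G_n}[Z_n\,p_{n,\beta}(\mathcal E)]\le e^{-cn}\,\mathbb E_{\mathcal G_n}[Z_n].$$

If $\beta<\beta_{\rm cond}$, then $Z_n\ge e^{-cn/3}\mathbb E_{\mathcal G_n}[Z_n]$ outside an exponentially unlikely event. By Markov's inequality and the Borel–Cantelli lemma, almost surely $p_{n,\beta}(\mathcal E)\le e^{-cn/3}$ for all large $n$.

Since $p_{n,\beta'}\le e^{N|\beta-\beta'|}p_{n,\beta}$, the probability of $\mathcal E$ also tends to zero for all $\beta'$ near $\beta$. Countably many such neighborhoods cover $(0,\beta_{\rm cond})$. The continuity of $\mu_\beta$, a countable basis of rules and a sequence $\varepsilon\downarrow0$ give (A2) simultaneously on this interval.

*Proof that $\beta_{\rm cond}=\infty$ when $q\ge3$ and $\Delta\le2(q-1)\log(q-1)$.* This covers Theorem 4(c). Let $Z_n^{\rm bal}$ be the weight of the colorings whose class sizes differ by at most one. Its mean is $e^{n\varphi+o(n)}$.

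Apply (22) to pairs of colorings. The exponential growth rate of $\mathbb E_{\mathcal G_n}[(Z_n^{\rm bal})^2]\,e^{-2n\varphi}$ is at most the maximum of

$$H(\tau)-2\log q+\frac\Delta2\log\Big\{1+\lambda^2\Big(q^2\sum_{a,c}\tau(a,c)^2-1\Big)\Big\}\tag{23}$$

over laws $\tau$ on $S^2$ with uniform marginals.

The inequality of Achlioptas and Naor [22] states that (23) is nonpositive when $\lambda=1/(q-1)$ and $\Delta/2\le(q-1)\log(q-1)$. The expression increases with $\lambda$, and our $\lambda$ is at most $1/(q-1)$. So (23) is nonpositive for every $\beta$.

By the Paley–Zygmund inequality, $Z_n\ge e^{n\varphi-o(n)}$ with probability at least $e^{-o(n)}$. Exponential concentration gives $\liminf_n n^{-1}\mathbb E_{\mathcal G_n}\log Z_n\ge\varphi$. Jensen's inequality gives the matching upper bound. □
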